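# Learning Two-Stage IRS Beamformers with Inexact Oracles: An $\widetilde{\mathcal O}(\epsilon^{-3})$ Rate Without Weak Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-free tuning of a passive intelligent reflecting surface (IRS) when the short-term precoders come from an inexact solver. Pougkakiotis, Hashmi and Kalogerias reach $\epsilon$-stationarity with $\mathcal O(\epsilon^{-4})$ channel realizations, up to a floor of the order of the square root of the precoder error. They assume that the optimal short-term utility is weakly concave in the IRS parameters. We give a method that also probes each realization at most three times and needs only $\widetilde{\mathcal O}(\epsilon^{-3})$ realizations. On boxes, and more generally on convex sets given by regular smooth constraints, it requires no concavity assumption and no differentiability of the long-term objective. The output carries a global quadratic upper bound on the objective, which implies both Moreau stationarity and near directional stationarity. The error floor becomes linear in the root-mean-square precoder error. The dependence on the dimension is polynomial, but in general larger than in earlier work.

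## I. Introduction

Passive intelligent reflecting surfaces reshape a wireless channel without sensing it. They are therefore best tuned slowly, from end-to-end measurements, while the transmitter adapts its precoder to every channel realization. This leads to a two-stage stochastic program with an unknown channel map. Its second stage is nonconvex and is solved only approximately, for instance by WMMSE [17].

Hashmi, Pougkakiotis and Kalogerias [2] introduced zeroth-order stochastic gradient ascent for this problem. The same authors then allowed inexact second-stage solutions in their algorithm iZoSGA [1]; see also [3]. Let $S$ be the number of IRS parameters, $B$ a Lipschitz constant of the utility, and $\Delta$ the initial optimality gap. For a small smoothing radius, the main result [1, Theorem 2] states that after $N$ realizations

$$
\mathbb E\|\nabla\phi^{1/(2\rho)}(\theta_{\rm out})\|^2=\mathcal O\Big(\sqrt{S^2B^2\rho\Delta/N}\Big)+\mathcal O(\bar\varepsilon). \tag{1}
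$$

Here $\phi^{1/(2\rho)}$ is a Moreau envelope, $\rho$ is a weak concavity modulus, and $\bar\varepsilon$ is the average distance of the computed precoders from optimal ones. Accuracy $\epsilon+\mathcal O(\sqrt{\bar\varepsilon})$ thus costs $\mathcal O(S^2B^2\rho\Delta\epsilon^{-4})$ realizations. (The discussion in [1] quotes a factor $\sqrt S$. We use the count that follows from the displayed theorem.)

Weak concavity is central to that proof, but it can fail already for two-user sumrate maximization (Example 1). Pougkakiotis and Kalogerias [4] later dispensed with it by measuring stationarity on a smoothed surrogate. For general Lipschitz objectives and exact oracles, $(r,\epsilon)$-Goldstein stationarity costs $\widetilde{\mathcal O}(SB^2\Delta r^{-1}\epsilon^{-3})$ evaluations, with or without constraints [5], [6]. This is again of order $\epsilon^{-4}$ when the radius $r$ is proportional to $\epsilon$, and matching lower bounds hold in high dimension [7]. Goldstein stationarity also accepts the minimizer of $|\theta|$ as a solution of a maximization problem. Directional stationarity excludes such points, and has been established for accumulation points of methods for deterministic difference-of-convex programs [10]–[12]. Finally, variance reduction attains the exponent $3$ for mean-square Lipschitz sample gradients [8], [9], a property that is not assumed in [1].

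*In this work*, we improve (1) in four respects.

1. **Rate.** The number of realizations is $\widetilde{\mathcal O}(\epsilon^{-3})$, still with at most three probes each (Theorem 1).
2. **Assumptions.** No concavity is needed on boxes, such as the feasible sets in the experiments of [1], or on convex sets given by regular smooth constraints (Corollary 2). On arbitrary compact convex sets, weak concavity of the *expected* utility near the set suffices.
3. **Stationarity.** With high probability, the output $\theta^\star$ satisfies $f(\theta)\le f(\theta^\star)+\frac{\epsilon^2}{2\lambda}+\frac\lambda2\|\theta-\theta^\star\|^2$ for *every* feasible $\theta$. Here $f$ is the original objective and $\lambda$ does not depend on $\epsilon$.
4. **Error floor.** The floor is of the order of the square root of the solver's utility loss. After one correction step, it is linear in the root-mean-square precoder error (Section IV).

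The method exploits the fact that the optimal short-term utility is weakly *convex*. On a simplex, it lies below its affine interpolant up to a quadratic term. Along nested simplices, these interpolation gaps are the corrections that turn coarse slopes into fine ones. A small gap is cheap to estimate, because it is the mean of an almost nonnegative variable. A large gap at the current point means that some vertex is much better, so the method can move there.

Several ingredients are classical. Simplicial bounds come from convex maximization [13], and simplex gradients and sufficient-increase tests from derivative-free optimization [14]. The sampling schedule follows multilevel Monte Carlo [15] and nested variance reduction [9]. The Moreau measure is that of [16].

Section II states the problem and the gap identity. Section III presents the algorithm and its analysis. Section IV treats the oracle error, and Section V concludes.

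*Notation:* We identify $\mathbb C^n$ with $\mathbb R^{2n}$. The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$th coordinate vector. A function $g$ is $\ell$-weakly convex if $g+\frac\ell2\|\cdot\|^2$ is convex, and $\rho$-weakly concave if $-g$ is $\rho$-weakly convex. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors, and $m\triangleq\lceil\log_2(S+1)\rceil$.

## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

Let $\theta\in\Theta\subset\mathbb R^S$ be the IRS parameters, $W\in\mathcal W$ the precoder, and $H(\theta,\omega)$ the effective channel in the hidden random state $\omega$. Given a utility $F$, we consider

$$
\max_{\theta\in\Theta}\ f(\theta)\triangleq\mathbb E\,\psi(\theta,\omega),\qquad \psi(\theta,\omega)\triangleq\max_{W\in\mathcal W}F(W,H(\theta,\omega)). \tag{2SP}
$$

The map $H$ is unknown. A *probe* at $\theta$ reveals $H(\theta,\omega)$.

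### B. Assumptions

We keep the labels of [1].

**Assumption A.** For some convex set $\mathcal U\supseteq\Theta$:

- **(A1)** $F$ is twice continuously differentiable in the real sense.
- **(A2)** $\Theta$ and $\mathcal W$ are nonempty and compact, and $\Theta$ is convex.
- **(A3)** $H$ is jointly measurable. For almost every $\omega$, the map $H(\cdot,\omega)$ is continuously differentiable. On $\mathcal U$ it is bounded by $B_H$, and its Jacobian is bounded by $L_{H,0}$ and is $L_{H,1}$-Lipschitz.
- **(A5)** Independent realizations of $\omega$ are available, and each can be probed at three points of $\mathcal U$.

We omit condition **(A4)** of [1], which requires $\psi(\cdot,\omega)$ to be $\tilde\rho(\omega)$-weakly concave with $\mathbb E\tilde\rho<\infty$.

**Assumption B.** For some $w>0$, one of the following holds:

- **(B1)** $\mathcal U=\Theta$ is a box whose sides have length at least $w$.
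- **(B2)** $\mathcal U$ contains the $w$-neighborhood of $\Theta$, and $f$ is $\rho$-weakly concave on $\mathcal U$.

Condition (B1) places no restriction on the utility or the channel. Condition (B2) allows any $\Theta$, and its concavity requirement follows from (A4) on $\mathcal U$.

**Example 1.** Consider the sumrate of two users served by one antenna, with unit noise and gains $g_k=|h_k|^2$. The powers satisfy $q_1+q_2=q\le q_{\max}$. The rate of user 1 is $\log_2\frac{1+g_1q}{1+g_1q_2}$, which is nondecreasing in $g_1$, and similarly for user 2. With $g=\max\{g_1,g_2\}$, the sumrate is therefore at most

$$
\log_2\frac{(1+gq)^2}{(1+gq_1)(1+gq_2)}\le\log_2(1+gq_{\max}).
$$

Serving only the stronger user attains this bound. Hence $\psi(\cdot,\omega)$ has a convex kink at each interior zero of $g_1-g_2$ where the gradient of $g_1-g_2$ is nonzero. If such zeros occur with positive probability, (A4) fails.

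### C. Technical Results

Let $B_F,L_F>0$ bound the gradient and the Hessian of $F$ on $\operatorname{conv}\mathcal W\times\{\|z\|\le B_H\}$. Put

$$
B\triangleq B_FL_{H,0},\qquad \ell\triangleq L_FL_{H,0}^2+B_FL_{H,1}.
$$

**Lemma 1.** *Under Assumption A, $f$ and almost every $\psi(\cdot,\omega)$ are $B$-Lipschitz and $\ell$-weakly convex on $\mathcal U$.*

*Proof.* By the chain rule, the gradient of $F(W,H(\cdot,\omega))$ is bounded by $B$ and is $\ell$-Lipschitz. These functions thus have both properties, which are preserved by maxima and expectations. ∎

From now on, fix any $L\ge\max\{\ell,8B/w\}$. Under (B2), require also $L\ge\rho$.

### D. Three-Probe Representation of Interpolation Gaps

Let $P\subset\mathcal U$ be a simplex with *apex* $v_0$ and further vertices $v_i=v_0+De_i$, $1\le i\le S$. Let $A$ be the affine function that equals $f$ at the vertices. We call $\Gamma\triangleq A-f$ the *gap* of $P$.

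Fix $y\in P$. Let $I$ be a random index distributed according to the barycentric coordinates of $y$, so that $\mathbb Ev_I=y$. Write $I$ with $m$ binary digits, and let $Y_b$ be the conditional mean of $v_I$ given the first $b$ digits. This is a martingale in $P$ with $Y_0=y$ and $Y_m=v_I$.

Given the first $b$ digits, $Y_{b+1}$ takes values $Y'$ and $Y''$ with probabilities $q$ and $1-q$. If only one value is possible, put $Y'=Y''=Y_b$. Draw $b$ uniformly from $\{0,\dots,m-1\}$, with $b$, $I$ and $\omega$ independent, and define

$$
Z\triangleq m\Big[q\psi(Y',\omega)+(1-q)\psi(Y'',\omega)-\psi(Y_b,\omega)+\tfrac L2q(1-q)\|Y'-Y''\|^2\Big]. \tag{2}
$$

This variable involves three probes. The number $c(y)\triangleq\frac L2\mathbb E\|v_I-y\|^2$ can be computed without probing.

**Lemma 2.** *Suppose that $D\le2d$ and $Ld\le2B$, and put $\tau=2Ld^2$. Then*

$$
0\le Z\le4mBd,\qquad \mathbb EZ=\Gamma(y)+c(y),\qquad 0\le c(y)\le\tau .
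$$

*In particular, $\Gamma\ge-\tau$ on $P$. Under (B2), also $\Gamma\le\tau$ on $P$.*

*Proof.* Since $Y_b=qY'+(1-q)Y''$, weak convexity gives $Z\ge0$. We have $\|Y'-Y''\|\le2\sqrt2d$. By Lipschitz continuity, the first three terms in the bracket sum to at most $2q(1-q)B\|Y'-Y''\|\le\sqrt2Bd$. The last term is at most $Ld^2\le2Bd$. This proves the range of $Z$.

Martingale increments are orthogonal, so

$$
\mathbb EZ=\sum_{b=0}^{m-1}\mathbb E\Big[f(Y_{b+1})-f(Y_b)+\tfrac L2\|Y_{b+1}-Y_b\|^2\Big]=\mathbb Ef(v_I)-f(y)+c(y).
$$

Here $\mathbb Ef(v_I)=A(y)$. Next, $\mathbb E\|v_I-y\|^2\le\mathbb E\|v_I-v_0\|^2\le4d^2$, which bounds $c(y)$. Under (B2), Jensen's inequality for the concave function $f-\frac L2\|\cdot\|^2$ gives $\Gamma(y)\le c(y)$. ∎

## III. Algorithm and Convergence Analysis

We measure the quality of the short-term solver by its expected loss of utility. Section IV converts the distance criterion of [1] into this one.

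**Definition 1.** A *$\delta$-inexact oracle* is a measurable map $\widetilde W:\mathcal U\times\Omega\to\mathcal W$ whose attained utility $\widetilde\psi(\theta,\omega)\triangleq F(\widetilde W(\theta,\omega),H(\theta,\omega))$ satisfies

$$
\mathbb E\big[\psi(\theta,\omega)-\widetilde\psi(\theta,\omega)\big]\le\delta\qquad\text{for all }\theta\in\mathcal U.
$$

The loss is nonnegative, and it may be large for individual realizations. Any internal randomness of the solver can be included in $\omega$.

### A. A Zeroth-Order Multiscale Simplex Ascent

Let $\theta_0\in\Theta$, $\Delta\ge\max_\Theta f-f(\theta_0)$, $\epsilon\in(0,B]$ and $p\in(0,1)$. Define

$$
\lambda=512S^2L,\qquad J=\Big\lceil\log_2\frac{128SB}{\epsilon}\Big\rceil .
$$

For the *levels* $j=0,\dots,J$, define

$$
d_j=\frac{2^j\epsilon}{128SL},\qquad \tau_j=2Ld_j^2,\qquad \alpha_j=\frac{2^{-j}}{700(J+1)},\qquad n_j=\Big\lceil\frac{2mB\Lambda}{\alpha_j^2Ld_j}\Big\rceil,
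$$

where

$$
K=\Big\lfloor\frac{\Delta}{2^{J-1}\tau_0}\Big\rfloor+1,\qquad \Lambda=\ln\frac{2^{J+2}(S+2)K}{p}.
$$

These choices give

$$
B\le Ld_J\le2B,\qquad 2d_J\le w/2,\qquad 8\tau_0=\frac{\epsilon^2}{2\lambda}. \tag{3}
$$

*Simplices.* Let

$$
\Sigma\triangleq\Big\{z\in\mathbb R^S:\ z_i\ge-1/S\ \text{ for all }i,\quad \textstyle\sum_iz_i\le1\Big\}.
$$

This simplex contains $[-1/S,1/S]^S$, and its vertices have norm at most $2$.

The algorithm runs in epochs. Under (B1), each epoch begins by reflecting and translating coordinates so that $\Theta=\prod_i[0,w_i]$ and the current point satisfies $x_i\le w_i/2$ for all $i$. A *visit* to level $j$ at the current point $x$ constructs

$$
P_j=(x+d_j\Sigma)\cap\Theta\quad\text{under (B1)},\qquad P_j=x+d_j\Sigma\quad\text{under (B2)}.
$$

Lemma 3 shows that $P_j$ is a simplex with vertices $v_0$ and $v_i=v_0+D_je_i$. We write $A_j$ for its interpolant, $a_j=\nabla A_j$ for the slope, and $\Gamma_j$ for its gap. These symbols always refer to the latest visit to level $j$.

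*Estimates.* Every estimate made during a visit to level $j$ averages $n_j$ fresh independent samples.

To estimate $\Gamma_k(y)$ for $k\in\{j,j+1\}$, sample (2) on $P_k$ with $\widetilde\psi$ in place of $\psi$. Clip each sample to $[0,4mBd_k]$, average, and subtract $c(y)$. Call the result $\widehat\Gamma_k(y)$.

At the top level, $\hat a_{J,i}$ is the average of the quotients $(\widetilde\psi(v_i,\omega)-\widetilde\psi(v_0,\omega))/D_J$, each clipped to $[-B,B]$. For $j<J$, we correct the stored slope of the level above:

$$
\hat a_{j,i}=\hat a_{j+1,i}-\frac{\widehat\Gamma_{j+1}(v_i)-\widehat\Gamma_{j+1}(v_0)}{D_j}. \tag{4}
$$

**Algorithm iZoMSA.** Set $x=\theta_0$. Run at most $K$ epochs, and return $x$ if all of them are completed. Each epoch starts with clock $t=0$ and level $j=J$, and repeats the following visit.

1. Construct $P_j$ at $x$. Compute $\hat a_j$ and $\widehat\Gamma_j(x)$.
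2. Let $y$ maximize $\langle\hat a_j,\cdot\rangle$ over $P_j\cap\Theta$, choosing a vertex under (B1). Put $\hat g=\langle\hat a_j,y-x\rangle+\widehat\Gamma_j(x)$.
3. If $\hat g<4\tau_j$, the visit is *quiet*. If $j=0$, stop and return $x$. Otherwise, decrease $j$ by one.
4. If instead $\hat g\ge4\tau_j$, *move*: set $x\leftarrow y$ and $t\leftarrow t+2^j$. If $t\ge2^{J-1}$, the epoch is complete. Otherwise, reset $j$ to the largest $k$ for which this move changed $\lfloor2t/2^k\rfloor$.

### B. Convergence Analysis

The first lemma is deterministic and holds for any values of the estimates.

**Lemma 3.** *Within an epoch, the following hold.*

*(i) During a visit to level $j$ at $x$, the latest visit to each level $k>j$ was quiet. If that visit took place at $x^{(k)}$, then*

$$
x+\tfrac12d_k\Sigma\subseteq x^{(k)}+d_k\Sigma. \tag{5}
$$

*(ii) We have $P_j\subseteq\mathcal U$, and $P_j\subseteq P_{j+1}$ if $j<J$. The set $P_j$ is a simplex of the form used in Section II-D, with $d_j\le D_j\le2d_j$ and $x-v_0\in[0,d_j/S]^S$.*

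*(iii) Level $j$ is visited at most $2^{J-j}$ times.*

*Proof.* Call $\lfloor2t/2^k\rfloor$ the counter of level $k$. A move at level $j$ changes counter $j$. A change in any counter forces a change in all lower counters. By induction over the visits, each level $k$ above the current one was last visited quietly, and its counter has not changed since.

The clock has therefore advanced by less than $2^{k-1}$ since that visit. A move that advances the clock by $s$ displaces $x$ by an element of $sd_0\Sigma$. As $\Sigma$ is convex and contains $0$, we obtain $x-x^{(k)}\in\frac12d_k\Sigma$. This gives (5).

Taking $k=j+1$ in (5) gives the nesting. Taking $k=J$ and using (3) shows that $x+d_j\Sigma$ lies within distance $w/2$ of the epoch's starting point. Under (B2) it therefore lies in $\mathcal U$, and under (B1) it satisfies all upper bounds of the box. Hence

$$
P_j=\Big\{z:\ z\ge v_0,\quad \textstyle\sum_i(z_i-x_i)\le d_j\Big\},
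$$

where $(v_0)_i=\max\{x_i-d_j/S,0\}$ under (B1) and $(v_0)_i=x_i-d_j/S$ under (B2). This proves (ii), with $D_j=d_j+\|x-v_0\|_1$.

Between two visits to level $j$, some move resets the level to at least $j$, so counter $j$ increases. While $t<2^{J-1}$, this counter takes at most $2^{J-j}$ values. This proves (iii). ∎

Put $\beta\triangleq3m\delta$ and $u\triangleq\alpha_j\tau_j/d_j=2L\alpha_jd_j$. Note that $u$ does not depend on $j$.

**Lemma 4.** *Conditionally on the past, each estimate made during a visit to level $j$ satisfies the corresponding bound below with probability at least $1-2e^{-\Lambda}$:*

$$
|\widehat\Gamma_k(y)-\Gamma_k(y)|\le\alpha_j\big(\Gamma_k(y)+2\tau_k\big)+\beta, \tag{6}
$$

$$
|\hat a_{J,i}-a_{J,i}|\le u/2+\beta/d_J. \tag{7}
$$

*Proof.* Let $R=4mBd_k$, and let $\mu$ be the mean of a clipped sample. By Lemma 2, $Z\in[0,R]$, so clipping does not increase the distance to $Z$. Definition 1 then gives $|\mu-\mathbb EZ|\le2m\delta$.

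A clipped sample has variance at most $R\mu$. By Bernstein's inequality [18], with probability at least $1-2e^{-\Lambda}$ the average differs from $\mu$ by at most

$$
\sqrt{\frac{2R\mu\Lambda}{n_j}}+\frac{2R\Lambda}{3n_j}\le\alpha_j\mu+\frac{R\Lambda}{\alpha_jn_j}\le\alpha_j(\mu+\tau_k).
$$

The first step uses the arithmetic–geometric mean inequality and $\alpha_j\le1/2$. The second uses the definition of $n_j$ and $d_j\le d_k$. Since $\mu\le\Gamma_k(y)+\tau_k+2m\delta$, adding the bias proves (6).

At the top level, the exact quotients lie in $[-B,B]$, so the bias is at most $2\delta/d_J\le\beta/d_J$. With the stated probability, Hoeffding's inequality [18] bounds the deviation from the mean by

$$
B\sqrt{2\Lambda/n_J}\le\alpha_J\sqrt{BLd_J}\le u/2,
$$

where we used (3). ∎

We call an estimate *accurate* if it satisfies (6) or (7). The next lemma is the main step. Under (B1) the gaps can be large, and some slopes can be estimated poorly. We show that this happens only for very negative slopes, where it does not affect the test.

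**Lemma 5.** *Suppose that $\epsilon\ge30\sqrt{m\lambda\delta}$ and that all estimates in an epoch are accurate. Then, at each visit to a level $j$:*

*(i) if the algorithm moves, $f(y)\ge f(x)+\tau_j$;*

*(ii) if the visit is quiet, $M_j\triangleq\max_{P_j\cap\Theta}A_j\le f(x)+7\tau_j$.*

*Proof.* Put $E_{j,i}=|\hat a_{j,i}-a_{j,i}|$ and

$$
\gamma_j=160(J-j+1)u+4\beta/d_j .
$$

Then $\gamma_j=\gamma_{j+1}+160u+2\beta/d_j$. By (3) and the hypothesis on $\epsilon$, we have $9\beta\le\tau_0/2$. Therefore

$$
\gamma_jD_j+2\alpha_j\tau_j+\beta\le\big(320(J+1)+2\big)\alpha_j\tau_j+9\beta\le\tau_j. \tag{8}
$$

Let $j<J$ and $k=j+1$. Since $f=A_k-\Gamma_k$ on $P_j$,

$$
\Gamma_k(v_i)=\Gamma_k(v_0)+D_j(a_{k,i}-a_{j,i}). \tag{9}
$$

Comparing (9) with (4) and applying (6) yields

$$
E_{j,i}\le E_{k,i}+\frac{\alpha_j\big(\Gamma_k(v_i)+\Gamma_k(v_0)+4\tau_k\big)+2\beta}{D_j}. \tag{10}
$$

**Case (B2).** Here $\Gamma_k\le\tau_k=4\tau_j$ by Lemma 2. The last term of (10) is thus at most $24u+2\beta/d_j$. Together with (7), this gives $E_{j,i}\le\gamma_j$ at every visit.

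For $z\in P_j$ we have $\|z-x\|_1\le2D_j$. By (6) and (8), the quantity $\langle\hat a_j,z-x\rangle+\widehat\Gamma_j(x)$ differs from $A_j(z)-f(x)$ by at most

$$
2\gamma_jD_j+3\alpha_j\tau_j+\beta\le2\tau_j.
$$

A move therefore gives $f(y)\ge A_j(y)-\tau_j\ge f(x)+\tau_j$. A quiet visit gives $M_j\le f(x)+6\tau_j$.

**Case (B1).** We prove (i), (ii) and the bound

$$
E_{j,i}\le\gamma_j-\alpha_ja_{j,i}\qquad(1\le i\le S) \tag{11}
$$

together, by induction over the visits.

*Step 1: the apex has a high value.* Let $j<J$ and $k=j+1$. The latest visit to level $k$ was quiet, and all later moves increased $f$. Hence $M_k\le f(x)+7\tau_k$ at the current point $x$.

By Lemma 3(ii), the point $x'=2x-v_0$ lies in $P_j\subseteq P_k$. Lemma 2 gives $f(x')\le M_k+\tau_k$. Since $x$ is the midpoint of $v_0$ and $x'$, weak convexity gives

$$
f(v_0)\ge2f(x)-f(x')-L\|x-v_0\|^2\ge2f(x)-M_k-2\tau_k\ge M_k-16\tau_k .
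$$

The same argument applies to the apex of $P_k$, with $x^{(k)}$ in place of $x$. As $A_k\le M_k$ on $P_k$, these two bounds imply, respectively,

$$
\Gamma_k(v_0)\le16\tau_k,\qquad a_{k,i}\le16\tau_k/d_k. \tag{12}
$$

*Step 2: the slope errors.* For $j=J$, bound (11) follows from (7) and $\alpha_Ja_{J,i}\le\alpha_JB\le u/2$.

For $j<J$, substitute (9) into (10). Use (11) at level $k$, the bounds (12), and $\alpha_j=2\alpha_k$. This gives

$$
\begin{aligned}
E_{j,i}&\le\gamma_k-\alpha_ka_{k,i}+\alpha_j(a_{k,i}-a_{j,i})+\frac{36\alpha_j\tau_k+2\beta}{d_j}\\
&=\gamma_k+\alpha_ka_{k,i}+144u+\frac{2\beta}{d_j}-\alpha_ja_{j,i}\\
&\le\gamma_j-\alpha_ja_{j,i}.
\end{aligned}
$$

*Step 3: the test.* Write $\alpha=\alpha_j\le1/10$ and $\tau=\tau_j$. Define

$$
h_i=f(v_i)-f(v_0)=D_ja_{j,i},\qquad h_x=f(x)-f(v_0)=\langle a_j,x-v_0\rangle-\Gamma_j(x).
$$

Define $\hat h_i$ and $\hat h_x$ by replacing $a_j$ and $\Gamma_j$ with their estimates, and put $h_0=\hat h_0=0$. Then $\hat g=\max_{0\le i\le S}\hat h_i-\hat h_x$.

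The vector $x-v_0$ is nonnegative and has $\ell_1$-norm at most $D_j$. So (6), (8) and (11) give $|\hat h-h|\le\tau-\alpha h$ for each of these pairs. Equivalently,

$$
(1+\alpha)h-\tau\le\hat h\le(1-\alpha)h+\tau. \tag{13}
$$

Suppose that the algorithm moves to $v_i$. Then $\hat h_i\ge\hat h_0=0$, so $h_i\ge-\tau/(1-\alpha)$. By (13),

$$
4\tau\le\hat g\le(1+\alpha)(h_i-h_x)-2\alpha h_i+2\tau\le(1+\alpha)(h_i-h_x)+\tfrac52\tau .
$$

Hence $h_i-h_x\ge\tau$, which is (i).

Suppose that the visit is quiet, and let $i$ maximize $h_i$. Then $h_i\ge0$ and $h_i-h_x=M_j-f(x)$. By (13),

$$
4\tau>\hat h_i-\hat h_x\ge(1-\alpha)(h_i-h_x)-2\tau .
$$

Hence $M_j-f(x)\le6\tau/(1-\alpha)\le7\tau$, which is (ii). ∎

*Moreau Envelope:* Let $\phi=-f$ on $\Theta$ and $\phi=+\infty$ elsewhere. For $\bar\rho>0$, put

$$
\phi^{1/\bar\rho}(x)=\min_\theta\Big\{\phi(\theta)+\frac{\bar\rho}2\|\theta-x\|^2\Big\}.
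$$

Without weak concavity there may be several minimizers $\hat x$. Let $\mathcal M_{\bar\rho}(x)$ be the *largest* value of $\bar\rho\|\hat x-x\|$ among them. If $f$ is $\rho$-weakly concave on $\Theta$ and $\bar\rho>\rho$, then $\mathcal M_{\bar\rho}=\|\nabla\phi^{1/\bar\rho}\|$ [16, Lemma 2.2]. This is the measure in (1).

For $x\in\Theta$, comparing $\hat x$ with $x$ gives

$$
f(\hat x)-f(x)\ge\tfrac{\bar\rho}2\|\hat x-x\|^2. \tag{14}
$$

In particular, $\mathcal M_{\bar\rho}\le2B$ on $\Theta$.

**Definition 2.** A point $x\in\Theta$ is *$(\lambda,\epsilon)$-certified* if

$$
f(\theta)\le f(x)+\frac{\epsilon^2}{2\lambda}+\frac\lambda2\|\theta-x\|^2\qquad\text{for all }\theta\in\Theta. \tag{15}
$$

**Lemma 6.** *Let $x$ be $(\lambda,\epsilon)$-certified.*

*(i) We have $\mathcal M_{2\lambda}(x)\le2\epsilon$. Moreover, within distance $\epsilon/\lambda$ of $x$ there is a point of $\Theta$ at which the derivative of $f$ in every feasible unit direction is at most $2\epsilon$.*

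*(ii) If $f$ is $\rho$-weakly concave on $\Theta$ with $0<\rho\le\lambda$, then $\|\nabla\phi^{1/(2\rho)}(x)\|\le4\epsilon$.*

*Proof.* For $\bar\rho=2\lambda$, inequalities (14) and (15) give $\|\hat x-x\|\le\epsilon/\lambda$ for every minimizer $\hat x$. By optimality of $\hat x$, for all $\theta\in\Theta$,

$$
f(\theta)-f(\hat x)\le\lambda\|\theta-x\|^2-\lambda\|\hat x-x\|^2\le2\epsilon\|\theta-\hat x\|+\lambda\|\theta-\hat x\|^2 .
$$

This proves (i).

For (ii), take $\bar\rho=2\rho$ and put $r=\|\hat x-x\|$. If $r\le\epsilon/\lambda$, then $2\rho r\le2\epsilon$. Otherwise, let $s=\epsilon/(\lambda r)<1$. Weak concavity, (14) and (15) give

$$
\tfrac12s\rho r^2\le f\big(x+s(\hat x-x)\big)-f(x)\le\epsilon^2/\lambda .
$$

Thus $2\rho r\le4\epsilon$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions A and B hold, let the oracle be $\delta$-inexact, and put $\lambda=512S^2L$. Suppose that*

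$$
30\sqrt{m\lambda\delta}\le\epsilon\le B .
$$

*Then, with probability at least $1-p$, iZoMSA returns a $(\lambda,\epsilon)$-certified point $\theta^\star$ with $f(\theta^\star)\ge f(\theta_0)$. It probes each channel realization at most three times, and the number of realizations is always*

$$
N=\mathcal O\left(mJ^3\Lambda\left(\frac{S^2B\lambda\Delta}{\epsilon^3}+\frac{S^3B^2}{\epsilon^2}\right)\right), \tag{16}
$$

*with an absolute implied constant. Under (B1), every probe is feasible.*

*Proof.* *Cost.* A visit makes at most $S+2$ estimates, and $n_j\le2^jn_0$. By Lemma 3(iii),

$$
N\le K(S+2)(J+1)2^Jn_0 .
$$

We have $n_0=\mathcal O(mJ^2\Lambda SB/\epsilon)$ and $K2^J\le32\lambda\Delta/\epsilon^2+256SB/\epsilon$. This gives (16).

*Termination.* There are at most $2^{J+1}(S+2)K$ estimates. By Lemma 4 and a union bound, all are accurate with probability at least $1-p$. We work on this event.

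By Lemma 5(i), a move at level $j$ increases $f$ by at least $\tau_j\ge2^j\tau_0$. A completed epoch therefore gains at least $2^{J-1}\tau_0$. Completing $K$ epochs would gain more than $\Delta$. So the algorithm stops after a quiet visit to level $0$, at some point $\theta^\star$ with $f(\theta^\star)\ge f(\theta_0)$.

*Certificate.* At that moment, the latest visit to every level was quiet. Let $\theta\in\Theta$ and $r=\|\theta-\theta^\star\|_\infty$.

If $r\le d_k/(2S)$, then $\theta\in P_k$. This follows from (5) for $k\ge1$ and from the definition of $P_0$ for $k=0$. Since $f$ never decreased along the run, Lemmas 2 and 5(ii) give

$$
f(\theta)\le M_k+\tau_k\le f(\theta^\star)+8\tau_k .
$$

Take the least such $k$. There are three cases.

- If $k=0$, then $8\tau_k=\epsilon^2/(2\lambda)$ by (3).
- If $k\ge1$, then $d_k<4Sr$, so $8\tau_k\le256LS^2r^2=\frac\lambda2r^2$.
- If no such $k$ exists, then $r>B/(2SL)$ by (3). Lipschitz continuity gives $f(\theta)-f(\theta^\star)\le B\sqrt S\,r\le2S^{3/2}Lr^2\le\frac\lambda2r^2$.

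Thus (15) holds, even with the maximum norm in place of the Euclidean norm. ∎

**Corollary 1.** *In Theorem 1, take $p=\epsilon^2/(4B^2)$. Then $\mathbb E\,\mathcal M_{2\lambda}(\theta^\star)^2\le5\epsilon^2$. If $f$ is also $\rho$-weakly concave on $\Theta$ with $0<\rho\le\lambda$, then*

$$
\mathbb E\|\nabla\phi^{1/(2\rho)}(\theta^\star)\|^2\le17\epsilon^2 .
$$

*Proof.* Use Lemma 6 on the success event and $\mathcal M_{\bar\rho}\le2B$ on its complement. ∎

The condition $\rho\le\lambda$ can always be met by increasing $L$. For fixed problem constants and a budget of $N$ realizations, Corollary 1 therefore replaces (1) by

$$
\mathbb E\|\nabla\phi^{1/(2\rho)}(\theta^\star)\|^2=\widetilde{\mathcal O}(N^{-2/3})+\mathcal O(\delta). \tag{17}
$$

Up to logarithms, the leading term of (16) is the count $S^2B^2\rho\Delta\epsilon^{-4}$ of [1] with one factor $B/\epsilon$ removed and with $\lambda$ in place of $\rho$. Under (B1), $\lambda$ is finite even when no weak concavity modulus exists.

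An epoch explores only a neighborhood of its starting point. This lets us remove (A4) on curved feasible sets as well, such as balls and products of discs.

**Corollary 2.** *Let Assumption A hold with $\mathcal U=\Theta$. Suppose that $\Theta$ is given by finitely many $C^2$ inequalities whose active gradients are linearly independent at every point of $\Theta$. Then there is $\lambda_0$, independent of $\epsilon$, $\delta$ and $p$, with the following property. For each fixed $\lambda\ge\lambda_0$ and every positive $\epsilon$ with $30\sqrt{m\lambda\delta}\le\epsilon\le B$, a $(\lambda,\epsilon)$-certified point can be found with probability at least $1-p$ from $\widetilde{\mathcal O}(\epsilon^{-3})$ realizations. Each realization is probed at no more than three points, all feasible.*

*Proof.* Near any point of $\Theta$, take the slacks of the active constraints as coordinates, and complete them with affine functions that are positive there. The inverse function theorem and compactness give constants $C\ge1$ and $w>0$ with the following property. Each $\theta\in\Theta$ has a $C^2$ diffeomorphism $\Psi:U\to V$ between open sets such that:

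- $\Psi(U\cap\Theta)=V\cap\mathbb R^S_+$;
- $\Psi$, $\Psi^{-1}$ and the Jacobian of $\Psi^{-1}$ are $C$-Lipschitz;
- $U$ contains the closed ball of radius $Cw$ about $\theta$, and $V\supseteq\Psi(\theta)+[-w,w]^S$.

Run an epoch that starts at $\theta$ in these coordinates, on the box

$$
Q=\mathbb R_+^S\cap\big(\Psi(\theta)+[-w,w]^S\big).
$$

This box satisfies (B1). The channel $H(\Psi^{-1}(\cdot),\omega)$ satisfies (A3) on $Q$, with constants independent of $\theta$. Use the parameters $\lambda/C^2$ and $\epsilon/C$, which are admissible once $\lambda_0$ is large enough.

The proof of Theorem 1 applies epoch by epoch. It gives the stated cost and, with probability at least $1-p$, a final point $x$ that is $(\lambda/C^2,\epsilon/C)$-certified on the last box $Q$. Also $\|x-\Psi(\theta)\|\le w/2$, where $\theta$ is the start of the last epoch.

Put $\theta^\star=\Psi^{-1}(x)$ and let $\theta'\in\Theta$. If $\|\theta'-\theta^\star\|\le w/(2C)$, then $\theta'\in U$ and $\Psi(\theta')\in Q$. In this case (15) follows from $\|\Psi(\theta')-x\|\le C\|\theta'-\theta^\star\|$. Otherwise, Lipschitz continuity gives

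$$
f(\theta')-f(\theta^\star)\le(2CB/w)\|\theta'-\theta^\star\|^2,
$$

which suffices if $\lambda_0\ge4CB/w$. ∎

## IV. Controlling the Inexact Oracle Error

In [1, Section IV], a utility loss is converted into a precoder distance by a Łojasiewicz inequality, and the resulting floor depends on an unknown exponent. Theorem 1 uses the utility loss directly, so it needs no analyticity or error bound.

Conversely, consider the oracle of [1, Definition 1], which returns $\widetilde W\in\mathcal W$ within distance $\varepsilon(\theta,\omega)$ of the optimal set. Its utility loss is at most $B_F\,\varepsilon(\theta,\omega)$. A standard projected gradient step makes this loss quadratic, without further probes.

**Proposition 1.** *Let $z=H(\theta,\omega)$, and let $W^+$ be a measurably chosen projection of $\widetilde W+\nabla_WF(\widetilde W,z)/L_F$ onto $\mathcal W$. Then*

$$
\psi(\theta,\omega)-F(W^+,z)\le L_F\,\varepsilon(\theta,\omega)^2 .
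$$

*Hence, if $\mathbb E\,\varepsilon(\theta,\omega)^2\le\varepsilon_*^2$ on $\mathcal U$, Theorem 1 applies with $\delta=L_F\varepsilon_*^2$. The floor is then $30\sqrt{m\lambda L_F}\,\varepsilon_*$.*

*Proof.* The point $W^+$ maximizes over $\mathcal W$ the quadratic

$$
G(W)=F(\widetilde W,z)+\langle\nabla_WF(\widetilde W,z),W-\widetilde W\rangle-\tfrac{L_F}2\|W-\widetilde W\|^2 .
$$

Taylor's theorem gives $G(W)\le F(W,z)\le G(W)+L_F\|W-\widetilde W\|^2$ on $\mathcal W$. Let $W^*$ be an optimal precoder nearest to $\widetilde W$. Then

$$
F(W^+,z)\ge G(W^+)\ge G(W^*)\ge\psi(\theta,\omega)-L_F\,\varepsilon(\theta,\omega)^2 . \qquad∎
$$

Thus a solver with distance tolerance $\varepsilon_*$ contributes $\mathcal O(\varepsilon_*^2)$ to (17), against $\mathcal O(\varepsilon_*)$ in (1).

We close with two limits on further improvement. Call a method *oracle-based* if it learns about $F$ only through the returned precoders $\widetilde W$ and the functions $F(\widetilde W,\cdot)$. Both iZoSGA and iZoMSA are oracle-based. For such methods, the order $\sqrt\delta$ of the floor cannot be improved, and $\lambda$ must depend on the geometry of $\Theta$.

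**Proposition 2.** *Consider any randomized oracle-based method.*

*(i) Let $\lambda\ge\ell>0$ and $0<\epsilon<\min\{\sqrt{\ell\delta}/3,\lambda/2\}$. There is an instance on $\Theta=[0,1]$, with $|f''|\le\ell$ and a $\delta$-inexact oracle, on which the output violates (15) with probability at least $1/4$, for any number of probes.*

*(ii) Let $\Theta=[0,w]^S$ and suppose that $\lambda Sw^2+\epsilon^2/\lambda<Bw/\sqrt S$. There is an instance with convex $B$-Lipschitz $f$ and an exact oracle on which $n$ probes achieve (15) with probability at most $(n+1)2^{-S}$.*

*Proof.* In both parts, take $H(\theta,\omega)=\theta$ and $\mathcal W=[0,1]$.

(i) For $k=0,1,2,3$, let $F_k(W,z)=Wf_k(z)$, where

$$
f_k(z)=\tfrac\delta2\Big(1+\cos\big(z\sqrt{2\ell/\delta}+k\pi/2\big)\Big).
$$

The objective is $f_k$. The oracle $\widetilde W\equiv0$ is $\delta$-inexact and makes the four instances indistinguishable.

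Given an output $x$, let $s\in\{\pm1\}$ point toward a farthest endpoint of $\Theta$. Some $k$ satisfies $sf_k'(x)\ge\sqrt{\ell\delta}/2>3\epsilon/2$. On the other hand, (15) at $\theta=x+s\epsilon/\lambda$ and Taylor's theorem would give $sf_k'(x)\le3\epsilon/2$. So every output fails on at least one of the four instances.

(ii) For a vertex $v$ of $\Theta$, let $g_v$ be the affine function that equals $\frac B{\sqrt S}\big(\frac w2-\|\theta-v\|_1\big)$ on $\Theta$. Let $F_v(W,z)=Wg_v(z)$, so that $f=\max\{g_v,0\}$. The oracle returns $0$ wherever $g_v\le0$.

Applying (15) at $\theta=v$ shows that a certified point must lie in $\{\theta\in\Theta:g_v(\theta)>0\}$. These $2^S$ sets are disjoint. Fix the method's random seed, and consider the run in which the oracle always returns $0$. Its probes and its output meet at most $n+1$ of these sets. For every other $v$, the actual run is identical and fails. Averaging over $v$ and the seed completes the proof. ∎

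## V. Conclusions

We have shown that two-stage IRS beamformers can be learned from $\widetilde{\mathcal O}(\epsilon^{-3})$ channel realizations, with three probes each and an inexact short-term solver. On boxes and regular convex feasible sets, this requires no weak concavity and yields a global quadratic certificate for the original nonsmooth objective. The error floor is linear in the root-mean-square precoder error.

These gains have costs. For fixed $L$, the leading term of (16) grows as $S^4$, so the rate improves on earlier bounds at high accuracy and not for all pairs $(S,\epsilon)$. The floor also carries a factor of order $S\sqrt m$. Each realization needs up to three short-term solves, where iZoSGA needs one. The expected oracle error must have a known bound that is uniform in $\theta$, whereas [1] averages it over the iterates. Case (B2) requires its hypotheses on a neighborhood of $\Theta$. We have not optimized the constants or tested the method numerically, and we do not prove that the exponent $3$ is optimal.
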